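# Negative curvature can stall an augmented Lagrangian interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moguerza and Prieto proved that their curvilinear interior-point method has second-order KKT limit points, provided that its penalty parameters remain bounded. We show that this assumption cannot be removed. We consider the method with unscaled directions of negative curvature and with its penalty formula applied in every iteration, after fixing some details that its description leaves open. For the parameter values covered by their theorem, we construct a problem that satisfies all the other assumptions and on which an open set of initial states leads to (non-isolated) strict saddle points. For the limiting parameter values of their algorithm listing, and with its default initialization, we give a problem in four variables on which the iterates converge to a feasible interior point that is not even stationary. This second failure persists under small perturbations of the data and of the starting point. In both examples the constraint Jacobian has full rank and the multipliers are bounded.

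**Key words.** Primal-dual methods – Negative curvature – Penalty parameters – Counterexamples

## 1. Introduction

We study the limits of the convergence theory for a linesearch method that computes local solutions of

$$
\min_x\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge 0, \tag{1}
$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. The method, due to Moguerza and Prieto [12], combines a modified Newton direction $d$ and a direction of negative curvature $d_n$ along the curve $x+\alpha^2d+\alpha d_n$ of Moré and Sorensen [13]. Progress is measured by an augmented Lagrangian with one penalty parameter for each constraint. Theorem 2 of [12] states that a subsequence of the iterates converges to a second-order KKT point.

Assumption A.4 of that theorem requires the penalty parameters to remain bounded. The authors regard it as strong, and suggest that it could be dealt with by adapting the analysis in [14], at least for simpler update rules and under conditions on the multiplier estimates. There are good reasons to expect this. For SQP methods that search an augmented Lagrangian along a straight line, first-order convergence results that allow unbounded penalty parameters were obtained by Schittkowski [16], Gill et al. [8] and Murray and Prieto [14].

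We show that the assumption is essential for the curvilinear method, in the form specified in Section 2.

- With the parameter values listed in [12, Section 7], the iterates can converge to a feasible point $\bar x>0$ that is not a KKT point. This happens for an open set of problems and of starting points (Theorem 1).
- With the values analyzed in [12, Section 6], a manifold of strict saddle points can attract an open set of initial states, although negative curvature is used in every iteration (Theorem 2). The same is true for a class of scalar penalty rules (Section 5).

The best known failure of linesearch interior-point methods is that of Wächter and Biegler [18], see also [1, 17], where the iterates jam against the bounds at an infeasible point. Byrd, Marazzi and Nocedal [4] also study failures at points where the Newton matrix is singular. In our examples the limit is feasible and interior, and the modified Newton matrices have bounded inverses. Closer in spirit is the example of Leyffer [11], in which the steps of a method for problems with complementarity constraints shrink prematurely. For that class of problems, Birgin and Martínez [2] show that unbounded penalty parameters can destroy B-stationarity. Such problems violate the usual constraint qualifications, while ours do not.

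Regarding second-order conditions, the example of Gould and Toint [9] relies on degenerate active bounds, and no bound is active in ours. Theorem 2 also contrasts with the behavior of gradient descent with a short fixed step, which avoids strict saddle points from almost every start even when they are not isolated [10, 15]. We know of no earlier example in which the interaction between negative curvature and a penalty update causes either of the two failures.

Section 2 specifies the iteration and Section 3 introduces the constraints used in both examples. The results are stated in Section 4 and their scope is discussed in Section 5. The longer proofs are given in an Appendix.

## 2. Notation and description of the method

Equation $(k)$ of [12] is cited as (MP.$k$). The matrices $X,Z,M,R$ are diagonal, with the entries of $x,z,\mu,\rho$ respectively, and $e$ is the vector of ones. We write $A=\nabla c(x)$, $g=\nabla f(x)-X^{-1}\mu$, $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$ and

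$$
L_A(x,\lambda;\rho,\mu)=\mathcal L(x,\lambda)-\sum_l\mu_l\log x_l+\tfrac12c(x)^TRc(x).
$$

A *state* consists of $x>0$, two multiplier estimates $\lambda$ and $\hat\lambda$, dual variables $z>0$, parameters $\mu>0$ and $\rho\ge0$, and a damping parameter $\bar\delta\ge1$. A superscript $+$ marks an updated value.

### 2.1. The iteration

The constants $\delta>1$, $\gamma\in(0,\frac12)$ and $\tau,\varepsilon_D\in(0,1)$ are arbitrary.

*Directions.* Let $G=\nabla_{xx}\mathcal L(x,\hat\lambda-Rc)+X^{-1}Z$. The matrix $\begin{pmatrix}G&A^T\\A&0\end{pmatrix}$ is factorized, up to a permutation, as $LDL^T$, with the rows of $A$ eliminated first. The remaining pivots form a block $D_2$. Replacing each eigenvalue of $D_2$ by the larger of its modulus and $\varepsilon_D$ changes $G$ into a matrix $\bar G$. The Newton direction $d$ and multiplier $\pi$ solve

$$
\bar Gd-A^T\pi=-g,\qquad Ad=-c. \tag{2}
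$$

If $D_2$ is positive semidefinite, then $d_n=0$. Otherwise $d_n$ is given by (MP.23): it is the primal part of $L^{-T}$ applied to a leftmost eigenvector of $D_2$ of length $|\lambda_{\min}(D_2)|^{1/2}$, padded with zeros. It satisfies $Ad_n=0$, and its sign is chosen so that $g^Td_n\le0$.

*Penalty parameters.* The slope of $L_A$ along $(d,\pi-\lambda)$ is $\theta-c^TRc$, where $\theta=g^Td+(2\lambda-\pi)^Tc$; see (MP.48). Let

$$
\rho_j^*=\max\{0,\ \theta-\hat\delta(\min(\theta,0)-\|c\|^2)\}\ \frac{c_j^2}{\sum_lc_l^4}. \tag{3}
$$

Rule (MP.51) sets $\rho_j^+=\delta\rho_j^*$ if this exceeds $\rho_j$. Otherwise $\rho_j$ is kept, unless $(\rho_j(\bar\delta+\rho_j^*))^{1/2}\le\rho_j/2$, in which case it is reduced to this square root. Whenever $\rho$ changes, $\bar\delta$ is increased.

*Search.* Let $x(\alpha)=x+\alpha^2d+\alpha d_n$, $\lambda(\alpha)=\lambda+\alpha^2(\pi-\lambda)$ and $\phi(\alpha)=L_A(x(\alpha),\lambda(\alpha);\rho^+,\mu)$. The direction $d_n$ is discarded unless

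$$
\begin{gathered}
\|c\|\le\beta_v,\qquad d_n\ge-\beta_{dn}x,\qquad \phi''(0)\le\hat\delta(\min(\theta,0)-\|c\|^2),\\
d_n^T(\nabla_{xx}\mathcal L(x,\hat\lambda-Rc)+MX^{-2})d_n<\beta_{nc}\Gamma .
\end{gathered} \tag{4}
$$

Here $\beta_v,\beta_{dn}>0$, $\beta_{nc}\in(0,1)$, and $\Gamma$ is the upper bound on $d_n^TGd_n$ in (MP.25). Let $\delta_B=\max(0.995,1-\|\mu\|)$. The first trial step $\alpha_{\max}$ is the smaller of $1$ and $\delta_B$ times the step to the boundary. It is multiplied by $\tau$ until

$$
\phi(\alpha)\le\phi(0)+\tfrac12\gamma\alpha^2\phi''(0) \tag{5}
$$

and $\|c(x(\alpha))\|\le\beta_c$, where $\beta_c$ is bounded away from zero. Formula (MP.44) for $\phi''(0)$ has $\hat\lambda$ in place of $\lambda$ in its Hessian term. Our proofs allow either choice.

*Variables.* Set $x^+=x(\alpha)$, $\lambda^+=\lambda(\alpha)$, $\hat\lambda^+=\lambda+\max(\beta_\lambda,\alpha^2)(\pi-\lambda)$ and

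$$
z^+=z+\alpha_d(X^{-1}\mu-z-X^{-1}Zd),\qquad \alpha_d=\max(\beta_z,(\alpha/\alpha_{\max})^2)\,\bar\alpha_d. \tag{6}
$$

Here $\bar\alpha_d$ is the smaller of $1$ and $\delta_B$ times the dual step to the boundary.

*Barrier parameters.* At the new iterate let $y=Xz$ and

$$
F=\big(\nabla f-A^T\hat\lambda-z,\ \ c,\ \ (1-\beta_m)y+\beta_m(z-X^{-1}\mu+\mu)\big).
$$

With $\theta_\mu=\min(\|F\|,\|F\|^2)$, define

$$
\bar\mu_l=\min\big(\tfrac14,\exp(-1/\theta_\mu)\big)\max\Big(\theta_\mu\frac{y_l+\beta_y\|y\|}{\|y\|^2},\ \frac{e^Ty}{n}\Big). \tag{7}
$$

Then $\mu_l^+=\beta_\mu\bar\mu_l$ if $\bar\mu_l<\mu_l$, and $\mu_l^+=\mu_l$ otherwise. The method does not stop while it detects negative curvature.

We fix two further details. First, $\bar\delta$ is increased by a constant factor larger than one, as in [7]. Second, for the pivot rules [12] refers to [6], and we use the following instance of its description. Each of the first $m$ pivots is the $2\times2$ block determined by an entry of largest modulus in what remains of $A$, and the other pivots follow Bunch and Parlett [3]. As in the analysis of [12], the additional linesearch condition (MP.34) is not imposed.

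### 2.2. Parameter values and assumptions

Two sets of values appear in [12].

- The *analyzed setting* has $\beta_\lambda=1$, $\beta_z,\beta_m\in(0,1]$, $\beta_y\in(0,1/\sqrt n]$ and $\beta_\mu,\hat\delta\in(0,1)$. The initial state is unrestricted.
- The *listed setting* has $\beta_\lambda=\beta_z=\beta_m=\beta_y=\hat\delta=0$ and $\beta_\mu=1$. It adds the tests
$$
d_n^T\nabla_{xx}L_Ad_n\le\min(-10^{-7},\ d_n^TGd_n+10^{-3}),\qquad\|c\|\le\varepsilon_3, \tag{8}
$$
where $\varepsilon_3\ge10^{-3}$. Its default initialization takes $z^0=(X^0)^{-1}e$, $\rho^0=0$, $\lambda^0=\hat\lambda^0$ equal to the least-squares solution of $A^T\lambda=\nabla f-z^0$, and $\mu^0=\bar\mu$.

The convergence theorem of [12] concerns the analyzed setting. It assumes Lipschitz continuous third derivatives (A.1), strict complementarity at all KKT points (A.2), bounded iterates (A.3), bounded penalty parameters (A.4), and a Jacobian of full rank at all feasible points (A.5).

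## 3. Construction of the examples

The idea is as follows. Suppose that $g$ is negligible, that one constraint has a small value $\sigma>0$, and that its multiplier estimate is $1$ instead of $0$. Then $\theta\approx2\sigma$, and its penalty parameter is raised to about $2\delta/\sigma$. The vector $Rc$ is therefore not small, and it can create negative curvature in $G$ that is absent from the problem.

A step along this curvature reduces $\sigma$, and so the penalty parameter is raised again. The step has $\alpha^2=O(\sigma)$, which leaves the multiplier almost unchanged. We use further constraints to keep $\sigma$ from crossing zero and to determine the order of the steps.

### 3.1. The constraints

Number the constraints $j=0,\dots,m-1$, where $m\ge2$, and let $e_j$ be the unit vectors of $\mathbb R^m$. Write $x=\omega e+(u,v)$, with $\omega$ large and $v\in\mathbb R^m$. The components of $u$ are indexed by *axes* $i=(j,\pm)$, $1\le j\le m-1$. We call $j$ the *group* of the axis, and denote its unit vector by $E_i\in\mathbb R^n$. Define

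$$
\begin{gathered}
c^\circ(x)=v-\tfrac12\sum_ia_iu_i^2,\\
a_{1,\pm}=e_0\pm h^{-3}e_1+\sum_{j\ge2}e_j,\qquad a_{j,\pm}=\pm K_jh^{-12}e_j\quad(j\ge2),
\end{gathered} \tag{9}
$$

where $h>0$ is small and $K_j\ge1$. We put $K_1=1$.

### 3.2. Scaled variables

Let $h_0=1$, $h_1=h$ and $h_j=h^4$ for $j\ge2$, and set

$$
\sigma=c_0(x),\qquad Y_j=\frac{c_j(x)}{h_j\sigma},\qquad P_j=\frac{\sigma\rho_j}{h_j^2},\qquad P_j'=\frac{\sigma\rho_j^+}{h_j^2}.
$$

For $j\ge1$ let $\ell_j=(2h_j^4/K_j)^{1/2}$. Let $\chi=1$ in the listed setting and $\chi=0$ in the analyzed one. We use three conditions, involving a tolerance $\epsilon>0$.

**C.1** We have $\omega\ge1/\epsilon$. On the set $\mathcal T$ of points within distance $\frac14$ of one of the segments $\{\omega e+tE_i:|t|\le1/h\}$, both $\|\nabla^2f\|$ and the $C^2$ norm of $c-c^\circ$ are at most $\epsilon$.

**C.2** We have $\sigma>0$, and $\sigma$, $\|x-\omega e\|$, $\|\lambda-e_0\|$ and $\|\hat\lambda-\chi e_0\|$ are at most $\epsilon$. Moreover,

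$$
\|g\|\le\epsilon\sqrt\sigma,\qquad\|z\|_\infty\le1,\qquad\|\mu\|_\infty\le1. \tag{10}
$$

**C.3** We have $2<P_j<3\delta$ for all $j$, $|Y_1|<2$, $|Y_j|<1/(6\delta K_j)$ for $j\ge2$, and $\bar\delta>3\delta/\sigma$.

The constants of the method are fixed first, then $m$ and the $K_j$, then $h$, and then $\epsilon$. The constants implied by $O(h)$ and $O(h^4)$ depend only on what is fixed before $h$. Those in other $O(\cdot)$ terms may also depend on $h$. The notation $o(\cdot)$ refers to $\epsilon\to0$ with $h$ fixed, uniformly over all data and states under consideration. In particular, any $o(1)$ term is $O(h)$.

## 4. Theoretical results

The argument has three parts.

- Lemma 1 shows that an iteration is essentially a step along one axis.
- Lemma 2 shows that these steps follow a repeating pattern while $\sigma$ decreases geometrically. The objective function only determines their signs.
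- In Theorems 1 and 2 the objective function is chosen so that these signs preserve (10) forever.

Let $t_0=\min(\gamma,\tau^2(1-2\gamma))$.

**Lemma 1.** *Assume C.1, C.2, $\bar\delta\ge\|\rho\|_\infty$ and $P_0\ge2-h$. Assume also that $P_j$, $1/P_j$ and $|Y_j|$ are bounded independently of $h$. If $h$ and $\epsilon$ are small enough, then*

$$
P_j'=\max(P_j,\kappa Y_j^2)\quad\text{for all }j,\qquad\kappa=2\delta+O(h). \tag{11}
$$

*A nonzero $d_n$ is accepted, $\alpha_{\max}=1$, $\alpha^2=O(\sigma)$, and $d,\pi=o(\sqrt\sigma)$. There is an axis $i=(j,\pm)$ with $\pm Y_j\ge-O(h)$ whose group maximizes, up to $O(h)$, the priorities*

$$
\Pi_1=P_0-\chi+P_1|Y_1|,\qquad\Pi_l=K_lP_l|Y_l|\quad(l\ge2),
$$

*such that, up to a common sign, $d_n/\|d_n\|=E_i+o(1)$ and $x^+-x=\ell_j\sqrt{\sigma S}\,(E_i+o(1))$. For some $t\in[t_0,2-t_0]$ the following holds.*

*(a) If $j=1$, then $S=t(|Y_1|+(P_0'-1)/P_1')+O(h)$, and*

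$$
\sigma^+=\sigma(1-h^4S+o(1)),\quad Y_1^+=Y_1\mp S+O(h),\quad Y_l^+=Y_l-S+O(h)\ \ (l\ge2).
$$

*(b) If $j\ge2$, then $S=t|Y_j|+o(1)$ and $Y_j^+=(1-t)Y_j+o(1)$. The other $Y_l$ change by $o(1)$, and $\sigma$ changes by $o(\sigma)$.*

A *cycle* consists of a step of group 1 and all the following steps before the next one of that group. The *size* of a step of group $j$ is its length divided by $\ell_j\sqrt\sigma$, with $\sigma$ taken at the start of the cycle. A step of group 2 is *late* if a step of some group $j\ge3$ precedes it in its cycle.

**Lemma 2.** *There is a constant $\Theta\ge1$, depending only on $\delta,\gamma,\tau$, with the following property. Given $m\ge2$ and $\vartheta>0$, one can choose the $K_j$ and an integer $N$ so that the statements below hold for small enough $h$ and $\epsilon$. Assume C.1, and consider a run whose first state satisfies C.3. For as long as its states satisfy C.2:*

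1. *Lemma 1 applies, $|Y_1|\le\Theta$, and the first step belongs to group 1.*
2. *A cycle has at most $N$ steps. It multiplies $\sigma$ by $1-h^4S+o(1)$, where $S\in[\Theta^{-2},\Theta^2]$ is the value for its first step.*
3. *Every group occurs in every completed cycle. Within a cycle, the first step of each group has size at least $1/\Theta$, and the sizes for each group add up to at most $\Theta$.*
4. *The sizes of the late steps of a cycle add up to at most $\vartheta$.*

Let $\bar\sigma$ be the first value of $\sigma$ in such a run. Summing geometric series gives

$$
\sum_k(\alpha^k)^2=O(\bar\sigma),\qquad\sum_k\|x^{k+1}-x^k\|=O(\sqrt{\bar\sigma}). \tag{12}
$$

Thus $\lambda$ moves by $O(\bar\sigma)$ in total, while $\hat\lambda^+$ equals $\lambda^+$ if $\chi=1$ and $\pi$ if $\chi=0$. Suppose that the three distances in C.2 are initially below $\epsilon/2$ and that $\bar\sigma$ is small enough. Then *C.2 holds in all iterations provided that (10) does*. In that case $x^k$ converges to a positive feasible point, and $\rho_0^k=P_0^k/\sigma^k\to\infty$.

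We can now state the main results.

**Theorem 1.** *Consider the method of Section 2.1 in the listed setting, with the default initialization and any initial $\bar\delta\ge1$. There exist a $C^\infty$ problem (1) with $n=4$ and $m=2$, and a starting point, such that $x^k$ converges to a feasible point $\bar x>0$ that is not a KKT point. The Jacobian has full rank at $\bar x$, the sequences $\lambda^k$ and $z^k$ are bounded, $\mu^k=e/4$ for all $k$, and $\|\rho^k\|\to\infty$.*

*These conclusions hold for all sufficiently close starting points, and for all data that are sufficiently close in the $C^2$ norm on a fixed compact set. Some of these problems satisfy A.1, A.2 and A.5.*

Outside a region that only affects the first iteration, and up to a scaling of the constraints, the problem is

$$
\min\ \frac{e^Tx}{4\omega}\quad\text{s.t.}\quad v_0=\frac{u_+^2+u_-^2}{2},\quad v_1=\frac{u_+^2-u_-^2}{2h^3},\quad x=\omega e+(u_+,u_-,v_0,v_1)\ge0. \tag{13}
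$$

The iterates converge to $\omega e$, where the objective value is $1$. The feasible point with $u=(0,-\sqrt{2\omega h^3})$ has a value below $(3+h^3)/4$.

In this example the wrong multiplier keeps $F$ large, so $\mu$ is never reduced. In the analyzed setting $F$ is evaluated at the better estimate $\hat\lambda$, and the failure takes a different form.

**Theorem 2.** *Consider the method of Section 2.1 in the analyzed setting. There exist a $C^\infty$ problem (1) and a nonempty open set of initial states with the following properties. The problem has quadratic constraints and satisfies A.1, A.2 and A.5, and its dimensions depend only on $\delta,\gamma,\tau$. From each of these states the method uses a direction of negative curvature in every iteration, A.3 holds, and*

$$
\mu^k\to0,\qquad\|\rho^k\|\to\infty,\qquad(x^k,\hat\lambda^k,z^k)\to(x^*,0,0).
$$

*The limit is a first-order KKT point with $x^*>0$ and unique multipliers, and the Hessian of the Lagrangian has a negative eigenvalue on the null space of $\nabla c(x^*)$.*

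Hence Theorem 2 of [12] is false for this method if A.4 is omitted.

Near $x^*$ the objective is a multiple of $\xi^2-w^2$, for two linear forms $\xi$ and $w$. Every $d_n$ points downhill, and yet $w$ has to be driven to zero. This is achieved in three stages within each cycle. The step of group 1 overshoots, leaving $\xi$ large and with the sign of $w$. Group 2 can then move downhill while reducing $|w|$. Finally, the remaining groups bring $\xi$ back to almost zero.

## 5. Scope of the results

### 5.1. Scalar penalty rules

Theorem 2 does not depend on the vector rule (3). Suppose that $\rho_j=h_j^2\varrho$, which amounts to a single parameter $\varrho$ for a fixed scaling of the penalty term. Let $\varrho^*$ be the maximum appearing in (3) divided by $\sum_jh_j^2c_j^2$. This is the least value that gives sufficient descent along the Newton direction. Consider any rule with

$$
\max(\varrho,\varrho^*)\le\varrho^+\le\max(\varrho,\delta\varrho^*).
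$$

This includes rules that act only when the Newton direction lacks sufficient descent.

Now $\sigma\varrho^*=2+O(h^4)$, so all the $P_j$ and $P_j'$ remain in $[2-h,3\delta+h]$. The proofs use the penalty rule only to show that $\rho$ does not decrease and to obtain bounds on $P_j$ and $P_j'$, and these bounds follow from this inclusion. Theorem 2 therefore holds for every such rule.

### 5.2. The role of negative curvature

In both examples $x^k$ approaches a stationary point of the limiting barrier problem, while $\lambda^k$ stays away from its multiplier. For a fixed barrier parameter, Newton steps alone cannot produce this behavior.

**Lemma 3.** *Let $\mu$ be fixed, and let $\bar x>0$ satisfy $c=0$ and $g=A^T\bar\lambda$. Suppose that $x^k\to\bar x$ with $x^k\ne\bar x$, that the matrices in (2) have uniformly bounded inverses, and that $d_n^k=0$ for all large $k$. Then $\lambda^k\to\bar\lambda$, whether or not $\rho^k$ is bounded.*

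*Proof.* By (2), $\|d^k\|+\|\pi^k-\bar\lambda\|\le C\|x^k-\bar x\|$ for some $C$. Hence $\|x^{k+1}-\bar x\|\ge(1-C(\alpha^k)^2)\|x^k-\bar x\|$ for large $k$, and convergence forces $\sum_k(\alpha^k)^2=\infty$. The result follows from $\lambda^{k+1}=(1-(\alpha^k)^2)\lambda^k+(\alpha^k)^2\pi^k$ and $\pi^k\to\bar\lambda$. $\square$

### 5.3. Variants that are not covered

We have taken $d_n$ from (MP.23) and applied (MP.51) in every iteration, as the listing in [12, Section 7.6] prescribes. The convergence proof in [12] also relies on the bounds (MP.25) for the unscaled direction.

The text of [12] mentions, in addition, rescaling $d_n$ using the length of $d$. Its Section 5.2 can also be read as skipping the penalty increase whenever $d_n$ is accepted. Our theorems cover neither variant, and we make no claim about the code used for the experiments in [12].

## 6. Conclusions

For the curvilinear method of Section 2, the boundedness of the penalty parameters does not follow from the remaining assumptions of [12], and the convergence theorem fails without it. The cause is that the variables move by $\alpha$ while the multipliers move by $\alpha^2$. The penalty update turns the resulting multiplier error into negative curvature, which keeps $\alpha$ small.

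The saddle points in Theorem 2 are not isolated, the dimension is large, and the initial states are not the default ones. We do not know whether a nondegenerate saddle point can attract an open set of states. It is also open whether A.4 can be dropped if the penalty parameters are increased only in iterations with $d_n=0$.

## A. Appendix

### A.1. Proof of Lemma 1

*The directions.* Let $\hat\eta_i=a_i^T(Rc-\hat\lambda)$. Since $\rho_jc_j=h_j^3P_jY_j$, (9) gives

$$
\hat\eta_{1,\pm}=P_0-\chi\pm P_1Y_1+O(h),\qquad\hat\eta_{j,\pm}=\pm K_jP_jY_j+o(1)\quad(j\ge2). \tag{14}
$$

These numbers are bounded independently of $h$, and the largest is at least $1-O(h)$. By C.1 and C.2, $A=(0\ \ I)+o(1)$. Also, $G$ is within $o(1)$ of the diagonal matrix with entries $-\hat\eta_i$ for $u$ and zeros for $v$.

The first $m$ pivots therefore pair $c_j$ with $v_j$. They have bounded inverses and elimination multipliers $o(1)$, and they leave the matrix $\operatorname{diag}(-\hat\eta_i)+o(1)$. As long as an entry above a fixed small threshold remains, Bunch–Parlett pivoting takes a diagonal entry of largest modulus, again with multipliers $o(1)$. The later multipliers are bounded. The later pivots have norm below $\frac14$ if the threshold is small, because element growth is bounded in terms of $n$. Hence

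$$
d_n=\pm\sqrt{\hat\eta_i}\,(E_i+o(1))
$$

for an axis $i=(j,\pm)$ that maximizes $\hat\eta_i$ up to $o(1)$. The statements on the priorities and on the sign of $Y_j$ follow from (14).

The factor $L$ and the modified block diagonal factor have bounded inverses. Thus (2) and (10) give $d,\pi=o(\sqrt\sigma)$, and so $\theta=2\sigma+o(\sigma)$. As $\sum_lc_l^4=\sigma^4(1+O(h^4))$, (3) yields $\sigma\delta\rho_l^*/h_l^2=\kappa Y_l^2$ for all $l$. A reduction would require $\rho_l\ge4\bar\delta$, which is excluded. This proves (11).

*The tests.* Let $\eta=a_i^T(R^+c-\lambda)$ and $B=a_i^TR^+a_i$. Then

$$
\begin{aligned}
\eta&=P_0'-1+P_1'|Y_1|+O(h),&\sigma B&=h^{-4}(P_1'+O(h))&&(j=1),\\
\eta&=K_jP_j'|Y_j|+o(1),&\sigma B&=K_j^2h^{-16}P_j'&&(j\ge2).
\end{aligned} \tag{15}
$$

Since $P_l'\ge P_l$, in both cases $\eta\ge1-O(h)$, and $\eta\ge\hat\eta_i-O(h)$ if $\chi=1$. Since $\theta-c^TR^+c=O(\sigma)$,

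$$
\phi''(0)=-\hat\eta_i\tilde\eta+o(1),
$$

where $\tilde\eta=\eta$, or $\tilde\eta=a_i^T(R^+c-\hat\lambda)$ if (MP.44) is used. The difference $\tilde\eta-\eta$ is $o(1)$ or $1+o(1)$, so

$$
1-O(h)\le\tilde\eta/\eta\le2+O(h). \tag{16}
$$

Furthermore, $d_n^TGd_n=-\hat\eta_i^2+o(1)$ and $d_n^T\nabla_{xx}L_Ad_n=-\hat\eta_i\eta+o(1)$, while $c$, $X^{-1}Z$ and $MX^{-2}$ are $o(1)$. The directions are bounded and $\omega\ge1/\epsilon$. It follows that (4) holds, that (8) holds if $\chi=1$, and that $\alpha_{\max}=1$.

*The search.* For $\alpha\in(0,1]$ put $s=\frac12\alpha^2\hat\eta_i$ and $t=Bs/\eta$. For fixed $h$, the ratio of $t$ to $s/\sigma$ is bounded above and away from zero. We have $x(\alpha)-x=\pm\sqrt{2s}\,(E_i+o(1))$, and the segment from $x$ to $x(\alpha)$ lies in $\mathcal T$. Taylor's theorem, with $Ad_n=0$ and $Ad=-c$, gives

$$
c(x(\alpha))=c-sa_i+o(s). \tag{17}
$$

The change in $f-\sum_l\mu_l\log x_l$ is $o(\sqrt{\sigma s}+s)$. The movement of $\lambda$ contributes $O(s(\sigma+s))$ to $\phi$. Therefore, uniformly in $\alpha$,

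$$
\begin{aligned}
\phi(\alpha)-\phi(0)&=-\eta s+\tfrac12Bs^2+o(s+s^2/\sigma+\sqrt{\sigma s})\\
&=\eta s\big(-1+\tfrac12t+o(1+t+t^{-1/2})\big),
\end{aligned}
$$

whereas $\frac12\gamma\alpha^2\phi''(0)=-\gamma s(\tilde\eta+o(1))$.

By (16), condition (5) fails for all $t\ge2-\gamma$, since then $-1+t/2\ge-\gamma/2$. It holds for $t\in[t_0,1-2\gamma]$, since then $-1+t/2\le-\frac12-\gamma<-2\gamma$. The first trial value of $t$ is of order $1/\sigma$, and each reduction multiplies it by $\tau^2$. The first value satisfying (5) thus lies in $[t_0,2-t_0]$. It has $s=O(\sigma)$, so the bound $\beta_c$ is also satisfied.

Finally, define $S$ by $2s=\ell_j^2\sigma S$. Substituting $s=t\eta/B$ and (15) into this definition and into (17) gives (a) and (b). $\square$

### A.2. Proof of Lemma 2

Define the following constants, which depend only on $\delta$ and $t_0$:

$$
p_0=(t_0^2/9)^{1/3},\quad\bar Y=\frac{7\delta}{t_0p_0},\quad\bar P=3\delta\bar Y^2,\quad T=\max\Big(\frac{2\bar P}{t_0},\ 2\bar Y+\frac{7\delta}{p_0}\Big).
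$$

We show by induction on the iterations that cycles have bounded length, that $\bar\delta\ge\|\rho\|_\infty$, and that

$$
\begin{gathered}
2-h\le P_0\le3\delta+1,\qquad p_0\le P_1\le\bar P,\qquad|Y_1|\le\bar Y,\\
\frac1{4T^2}\le P_j\le12\delta T^2,\qquad|Y_j|\le2T\qquad(j\ge2),
\end{gathered} \tag{18}
$$

with the same bounds for the $P_j'$. By C.3 these bounds hold initially. The first step belongs to group 1, since $\Pi_1>1$ and $\Pi_j<\frac12$ for $j\ge2$.

*Length of a cycle.* As $\Pi_1\ge1-h$, a group $j\ge2$ is selected only if $|Y_j|\ge1/(24\delta T^2K_j)$. By Lemma 1(b), such a step reduces $\sum_{l\ge2}|Y_l|$ by an amount bounded below independently of $h$ and $\epsilon$. This gives the bound $N$. It also shows that $|Y_j|$ contracts by a factor at most $1-t_0/2$ between consecutive steps of group $j$ in a cycle. A cycle multiplies $\sigma$ by $1-h^4S+o(1)$.

*The step of group 1.* Lemma 1(a) and (18) give $S\in[1/T,T]$. Since $|1-t|\le1-t_0$, they also give

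$$
|Y_1^+|\le(1-t_0)\bar Y+6\delta/p_0+O(h)\le\bar Y-\tfrac12 .
$$

The rest of the cycle changes $Y_1$ by $o(1)$, so its bound is preserved.

When group 1 is selected, $\Pi_j\le3\delta+2+\bar P\bar Y$ for all $j\ge2$. Choose the $K_j$ so large that this implies $|Y_j|\le1/(3T)$. After the step,

$$
\frac{2}{3T}-O(h)\le|Y_j^+|\le\frac{4T}3+O(h)\qquad(j\ge2). \tag{19}
$$

This preserves the bound on $|Y_j|$ during the cycle. It also shows that every group $j\ge2$ must be used before group 1 is selected again.

*The penalty parameters.* Each $\rho_j$ equals either its initial value or an earlier value of $\delta\rho_j^*$. Also, $\sigma$ never exceeds $1+o(1)$ times any of its earlier values. The upper bounds on $P_j$ and $P_j'$ thus follow from C.3, (11) and the bounds on $Y_j$. The lower bound on $P_0$ follows from $P_0'\ge\kappa$.

The other lower bounds follow from C.3 until the second iteration. Now consider any step of group 1. Since $|Y_1^+-Y_1|\ge t_0/P_1'-O(h)$, one of $|Y_1|$ and $|Y_1^+|$ is at least $t_0/(3P_1')$. Both values enter an update (11), and $\kappa>2$. After the update in the next iteration, the scaled parameter of constraint 1 is therefore at least

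$$
(1-O(h))\max\Big(P_1',\ \frac{2t_0^2}{9(P_1')^2}\Big)\ge(1-O(h))\,2^{1/3}p_0 .
$$

By (19), the same update makes the scaled parameter of each constraint $j\ge2$ at least $1/(2T^2)$. Until the corresponding update one cycle later, $\rho$ does not decrease and $\sigma$ changes by a factor $1+O(h)$. This proves the lower bounds.

Next, (18) implies $\rho_j\le\rho_0$. The first update leaves $\rho_0\le3\delta/\sigma<\bar\delta$. Afterwards $P_0\ge2\delta-O(h)$, so any increase of $\rho_0$ is by a factor $1+O(h)$. This is less than the factor applied to $\bar\delta$, and the induction is complete.

*Sizes.* The size of a step is $(1+O(h))\sqrt S$. For $j\ge2$, (19) shows that the first size in a cycle is at least $(t_0/(3T))^{1/2}$. By the contraction of $|Y_j|$, the sizes add up to at most $\sum_{r\ge0}(6T(1-t_0/2)^r)^{1/2}$. With $S\in[1/T,T]$ for group 1, this gives statements 1–3 for some $\Theta$ depending only on $\delta$ and $t_0$.

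If $m\ge4$, take $K_3=\dots=K_{m-1}$. When a group $j\ge3$ is selected, $\Pi_2\le\Pi_j+O(h)$. By (18), $|Y_2|$ is then at most a constant times $K_3/K_2$. The same geometric series bounds the total size of the late steps by a constant times $(K_3/K_2)^{1/2}$. These constants depend only on $\delta$ and $t_0$, so a large $K_2$ gives statement 4. $\square$

### A.3. Proof of Theorem 1

Take $m=2$, choose $h$ and $\epsilon$ small, and let $\omega=1/\epsilon$. Then choose $\bar\sigma$ small. The size of the allowed perturbations is chosen last. We first suppose that $\bar\delta>4\delta/\bar\sigma$ initially, and remove this restriction below.

*The first iteration.* Start from (13), with $c=c^\circ$. Let $\bar c=\bar\sigma(1,h)$, $u^0=(1,1)$ and

$$
x^1=\omega e+(0,\bar c),\qquad x^0=x^1+(u^0,\bar c).
$$

We modify the data smoothly within the set $\|u-u^0\|<\frac12$, which does not meet $\mathcal T$. The constraints keep the form $v-Q(u)$, now with $Q\equiv\bar c$ near $u^0$. Thus $c(x^0)=c(x^1)=\bar c$, and $A=(0\ \ I)$ near $x^0$.

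To $f$ we add a compactly supported function. We choose its derivatives at $x^0$ so that, for $\mu=e/4$ and $z=X^{-1}e$,

$$
G=\operatorname{diag}(I,\zeta I),\qquad g=(u^0,\ e_0+\zeta\bar c).
$$

The scalar $\zeta$ and the value $f(x^0)$ are specified next.

Let $X_v$ be the block of $X$ corresponding to $v$. The default multiplier is $\lambda^0=e_0+\zeta\bar c-\frac34X_v^{-1}e$. We have $y=e$ and $\|F\|^2=6+o(1)$, so (7) does give $\mu^0=e/4$. This value is unchanged by small perturbations.

The block $D_2$ is the identity, so $\bar G=G$ and $d_n=0$. The solution of (2) is $d=x^1-x^0$, $\pi=e_0$, and

$$
\theta=-2+\zeta\|\bar c\|^2-\tfrac32e^TX_v^{-1}\bar c .
$$

Choose $\zeta$ so that $\theta=2\bar\sigma$. Then choose $f(x^0)$ so large that (5) holds strictly at $\alpha=\alpha_{\max}=1$.

The next state has $x=x^1$, $\lambda=\hat\lambda=e_0$, $Y_1=1$ and $P_0=P_1=2\delta/(1+h^4)$. It satisfies C.3. In (6), $\alpha_d=1$, so $Xz=e/4+o(1)$. These values depend continuously on the starting point and, in the $C^2$ norm, on the data.

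*The limit point.* For the unperturbed data and $\mu=e/4$, the function $f-\sum_l\mu_l\log x_l$ has zero gradient and Hessian $I/(4\omega^2)$ at the feasible point $\omega e$. By the implicit function theorem, the perturbed barrier problem has a nearby stationary point $\bar x=\omega e+(\bar u,\bar v)$, with a small multiplier $\bar\lambda$. Replacing $f$ by $f-\bar\lambda^Tc$ and shifting the multipliers by $\bar\lambda$ leaves the directions, the merit function and $F$ unchanged. We may therefore assume $g(\bar x)=0$.

Let $U=(u-\bar u)/(\ell_1\sqrt\sigma)$. At iteration 1, $\|U\|_\infty\le1$ for small perturbations. We prove by induction that $\mu=e/4$, $Xz=e/4+o(1)$ and $\|U\|_\infty\le4\Theta$.

Under these conditions, $c(\bar x)=0$ and $c(x)=O(\sigma)$ give $v-\bar v=o(\sqrt\sigma)$. For small perturbations it follows that

$$
4\omega^2g=(u-\bar u,\ 0)+o(\sqrt\sigma). \tag{20}
$$

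This implies (10), so Lemma 2 applies.

*The barrier parameter.* Since $\alpha_d\le\alpha^2$, (6) and (12) preserve $Xz=e/4+o(1)$. The first block of $F$ is $-(0,0,1,0)+o(1)$, so $\theta_\mu=\sqrt5/2+o(1)$. Then (7) gives $\bar\mu_l=\sqrt5/8+o(1)>\frac14$, and $\mu$ is not changed. This computation also applies at $x^1$.

*The bound on $U$.* Since $m=2$, each iteration is a cycle. The axis $(1,+)$ is selected only if $Y_1\ge-O(h)$, and it reduces $Y_1$ by at least $\Theta^{-2}/2$. The symmetric statement holds for $(1,-)$. As $|Y_1|\le\Theta$, any $N_1=\lceil4\Theta^3\rceil$ consecutive iterations use both axes.

Up to $O(h)$, a step along axis $i$ changes $U_i$ by an amount of modulus between $1/\Theta$ and $\Theta$, and leaves the other component fixed. By (20) and $g^Td_n\le0$, the change is towards zero whenever $|U_i|\ge\Theta$.

Consider a block of $N_1$ iterations that starts with $\|U\|_\infty\le3\Theta$. If some step along $i$ starts with $|U_i|<\Theta$, then $|U_i|\le2\Theta+O(h)$ for the rest of the block. Otherwise $|U_i|$ decreases by at least $1/\Theta-O(h)$ over the block. In both cases $|U_i|\le4\Theta$ throughout and $|U_i|\le3\Theta$ at the end. This completes the induction.

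Hence $\sigma^k\to0$, $x^k\to\bar x$ and $\rho_0^k\to\infty$. At $\omega e$ the gradient $e/(4\omega)$ is not in the range of $A^T=(0\ \ I)^T$, and this persists under small perturbations. As $\bar x>0$, it is not a KKT point of (1).

*The initial damping parameter.* Multiply the constraints by $\Lambda=\bar\sigma^{-2/3}$. Since $\hat\delta=0$, this divides the multipliers $\lambda,\hat\lambda,\pi$ by $\Lambda$ and $\rho,\rho^*$ by $\Lambda^2$. The matrix $G$, the primal directions and $\phi$ are unchanged. The norm of $c$ in $F$ and in the tests becomes $O(\bar\sigma^{1/3})$, which is still $o(1)$. The rule for reducing $\rho$ acts as it would in the unscaled problem with damping parameter $\Lambda^2\bar\delta\ge\bar\sigma^{-4/3}>4\delta/\bar\sigma$. The proof therefore applies to the scaled problem for any initial $\bar\delta\ge1$.

*The assumptions.* All problems with data $f+r^Tx$ and $c-r'$ satisfy A.1 and A.5. For A.2 we use a standard genericity argument, see [5]. By Sard's theorem, almost every $r'$ is a regular value of the restriction of $c$ to each coordinate subspace. Each set $\{c=r',\ x_l=0\text{ for }l\in\mathcal B\}$ is then empty or a manifold of dimension $n-m-|\mathcal B|$.

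Suppose that a KKT point has active set $\mathcal B$ and $z_l=0$ for some $l\in\mathcal B$. Then $r=A^T\lambda+z-\nabla f(x)$ lies in a smooth image of a manifold of dimension $n-1$. These finitely many images have measure zero, so A.2 holds for some arbitrarily small $r$ and $r'$. $\square$

### A.4. Proof of Theorem 2

*The problem.* Let $\nu=1/(10\Theta)$, $m=3+\lceil\nu^{-9}\rceil$ and $\vartheta=\nu^4$. Choose the $K_j$ as in Lemma 2, and then $h$ and $\epsilon$ small. Take $c=c^\circ$ and

$$
(\xi,w)=\sum_{j=1}^{m-1}\frac{u_{j,+}+u_{j,-}}{\ell_j}\,b_j,\qquad b_1=(1,\nu^5),\quad b_2=(\nu^2,\nu^3),\quad b_j=(\nu^7,0)\ \ (j\ge3),
$$

$$
f(x)=\tfrac12\varepsilon_f(\xi^2-w^2)+\psi(\|u\|^2).
$$

Here $\psi$ is smooth, vanishes for $\|u\|\le2/h$, and has $\psi'=1$ for $\|u\|\ge3/h$. The constant $\varepsilon_f>0$ is so small that the Hessian of the first term has norm at most $\epsilon$, and its gradient has norm at most $\epsilon\|(\xi,w)\|/(8\Theta)$. Take $\omega\ge1/\epsilon$ so large that $x>0$ whenever $c(x)=0$ and $\|u\|\le3/h$.

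Conditions C.1, A.1 and A.5 hold. To check A.2, suppose that a KKT point has an active bound, so that $\|u\|>3/h$. The vector $(u,2v)$ lies in the null space of $A$, and its components at active bounds are negative. Hence $\nabla f^T(u,2v)=z^T(u,2v)\le0$. But $\nabla f^T(u,2v)\ge(2-\epsilon)\|u\|^2>0$. No KKT point has an active bound, and A.2 follows.

*The initial states.* Within a cycle write $(p,q)=(\xi,w)/\sqrt\sigma$, with $\sigma$ taken at its start. Consider the states satisfying C.3 in which the three distances in C.2 are below $\epsilon/2$, the value $\sigma>0$ is small compared with all the preceding choices, and

$$
|p|<\nu^5/4,\qquad|q|<1, \tag{21}
$$

$$
\|z\|_\infty<\sigma,\qquad\|\mu\|_\infty<\sigma^2. \tag{22}
$$

This set is open, and it contains states with $u=0$ and $v=\sigma e_0$.

We show by induction that (21) holds at the start of each cycle, and that (22), $|p|\le2\Theta$ and $|q|\le2$ hold in every iteration. These bounds imply (10), so Lemma 2 applies.

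*The signs of the steps.* A step of group $j$ and size $r$ changes $(p,q)$ by $\pm rb_j+o(1)$. Moreover, for an axis $i$ in this group,

$$
g^T(E_i+o(1))=\varepsilon_f\ell_j^{-1}\sqrt\sigma\,\big(p\,b_{j1}-q\,b_{j2}+o(1)\big).
$$

The sign of the step is therefore opposite to that of $p\,b_{j1}-q\,b_{j2}$ whenever this number has modulus at least $\nu^{14}$. A cycle has at most $N$ steps, so its accumulated errors are $o(1)$.

*The variable $p$.* Groups 1 and 2 change $p$ by at most $\Theta$ and $\nu/10$ respectively, and the late steps account for at most $\nu^6$. A step of a group $j\ge3$ changes $p$ by at most $\nu^6/10$, and moves it towards zero if $|p|\ge\nu^6/2$. Hence $|p|\le2\Theta$ throughout the cycle.

The steps of the groups $j\ge3$ move $p$ by a total distance of at least $(m-3)\nu^7/\Theta\ge100\Theta$. One of them must therefore start with $|p|<\nu^6/2$. From the last such step to the end of the cycle,

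$$
|p|\le\tfrac12\nu^6+\tfrac1{10}\nu^6+\nu^6+o(1)\le\nu^5/5. \tag{23}
$$

*The variable $q$.* Its total variation in a cycle is at most $(\nu^5+\nu^3)\Theta+o(1)<\frac14$. If $|q|\le\frac12$ at the start, then $|q|\le\frac34$ at the end.

Otherwise assume $\frac12<q<1$, the negative case being symmetric. Then $p-\nu^5q<-\nu^5/4$, so the step of group 1 has positive sign. It increases $p$ by at least $1/\Theta=10\nu$, and $q$ by at most $\nu^4/10$. Until the first step of a group $j\ge3$,

$$
p\ge10\nu-\nu^5/4-\nu/10-o(1)>9\nu,\qquad\text{so}\qquad\nu^2p-\nu^3q>7\nu^3 .
$$

All steps of group 2 that are not late thus have negative sign. The first step of that group is among them, because $1/\Theta>\vartheta$, and it reduces $q$ by at least $10\nu^4$. The late steps increase $q$ by at most $\nu^7$. In all cases the cycle ends with

$$
|q|\le1-9\nu^4. \tag{24}
$$

Passing to the next cycle multiplies $(p,q)$ by $1+O(h)$. Thus (23) and (24) restore (21).

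*The dual variables.* For small $h$ we have $\sigma^+\ge(1-\beta_z/8)\sigma$. Also $x_l\ge1$, $x_l^+\ge x_l/2$ and $|d_l|/x_l\le\frac18$. It follows that $\bar\alpha_d\ge\frac12$ and $\alpha_d\in[\beta_z/2,1]$. By (6),

$$
z_l^+=(1-\alpha_d)z_l+\alpha_d\frac{\mu_l-z_ld_l}{x_l}\le(1-\beta_z/4)\sigma+\sigma^2<\sigma^+. \tag{25}
$$

*The barrier parameters.* Let $l$ be an index with $\mu_l=\|\mu\|_\infty$. If $z_l\le\mu_l/x_l$, the equality in (25) gives $z_l^+\ge\beta_z\mu_l/(4x_l)\ge\mu_l^2/x_l$. Otherwise $z_l^+\ge(1-\delta_B)z_l\ge\mu_l^2/x_l$. In both cases $\|y\|\ge\|\mu\|_\infty^2/2$ at the new iterate.

Since $\hat\lambda^+=\pi$, we have $0<\theta_\mu\le C\sigma$ for a constant $C$ independent of $\sigma$. For small $\sigma$, (7) then yields $\|\bar\mu\|_\infty\le\exp(-1/\theta_\mu)/\|\mu\|_\infty^2$. The update ensures both $\mu^+\le\mu$ and $\mu^+\le\bar\mu$. Consequently

$$
\|\mu^+\|_\infty^3\le\exp(-1/(C\sigma))<(\sigma^+)^6 .
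$$

Together with (25), this restores (22) and completes the induction.

*The limit.* By (12), $x^k$ converges to a feasible point $x^*>0$ close to $\omega e$, the sequence $\lambda^k$ is bounded, and $\rho_0^k\to\infty$. The quantities $\xi^k,w^k,\hat\lambda^k,z^k,\mu^k$ tend to zero with $\sigma^k$. Thus $\nabla f(x^*)=0$, and since $A$ has full rank, $x^*$ is a KKT point whose only multipliers are zero.

The null space of $\nabla c(x^*)$ is parametrized by its $u$-component. On it, the Hessian of the Lagrangian is the quadratic form $\varepsilon_f(\xi^2-w^2)$. The vectors $b_1$ and $b_3$ are independent, so the map $u\mapsto(\xi,w)$ is onto and this form has a negative eigenvalue. $\square$
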